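# The Price of Unequal Opening Costs: Distributed Metric Facility Location

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether unequal opening costs make distributed *metric facility location* harder, and we show that under local broadcast they do. The network is the complete bipartite graph on the $N$ facilities and clients, and in each round every node broadcasts $O(\log N)$ bits to its neighbors. Algorithms are randomized and local computation is unrestricted. Let $\rho$ be the ratio of the largest opening cost to the smallest.

We first give a $(1+\varepsilon)$-approximation in $O(\rho\,\varepsilon^{-4}\log N)$ rounds. We then prove two unconditional lower bounds, each valid for $\rho$ between a fixed power of $\log N$ and $N$. For some absolute constant $\varepsilon_0>0$, a $(1+\varepsilon_0)$-approximation needs $\rho/\mathrm{polylog}\,N$ rounds. For every fixed $\varepsilon>0$, an $(\alpha_*-\varepsilon)$-approximation needs $\rho^{\Omega(1)}$ rounds, where $\alpha_*\approx1.463$ is the Guha–Khuller constant. The factor $\alpha_*+\varepsilon$ can be reached in $O(\log N)$ rounds for all $\rho$. Thus the approximation threshold for polylogarithmically many broadcast rounds is exactly $1$ for uniform opening costs and exactly $\alpha_*$ for general ones.

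**Categories and Subject Descriptors:** C.2.4 [Computer-Communication Networks]: Distributed Systems

**General Terms:** Algorithms, Theory.

**Keywords:** Facility Location, Hardness of Approximation, Local Broadcast, Communication Complexity.

## 1. INTRODUCTION

In a network of constant diameter, the obstacle to fast optimization is bandwidth. A basic question is how well a problem can be approximated when only a tiny part of its input can ever be communicated. We study this question for metric facility location. The answer turns out to be governed by a parameter that has no effect on the sequential approximation threshold, namely how unequal the opening costs are.

An instance has a set $F$ of $m$ *facilities*, a set $C$ of $n$ *clients*, opening costs $f_i>0$, and connection costs $c_{ij}\ge0$ satisfying $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$. Opening $S\subseteq F$ costs
$$\mathrm{cost}(S)=\sum_{i\in S}f_i+\sum_{j\in C}\min_{i\in S}c_{ij},$$
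and $OPT$ is the least such cost. Let $N=m+n$. All costs are integers bounded by $N^{O(1)}$. The *spread* of the instance is $\rho=f_{\max}/f_{\min}$, and the instance is *uniform* if $\rho=1$.

The network is the complete bipartite graph between $F$ and $C$, with the nodes on each side numbered consecutively. Facility $i$ knows $f_i$, and both endpoints of an edge know its cost. In a round of the *local broadcast* model, each node sends one $O(\log N)$-bit message, the same to all its neighbors. Local computation is unrestricted unless we say otherwise. An *$\alpha$-approximation algorithm* opens a set of cost at most $\alpha\cdot OPT$ with probability at least $2/3$.

Moscibroda and Wattenhofer [21] studied the non-metric problem on this network. Gehweiler et al. [14] gave a constant-round, constant-factor algorithm for the uniform metric problem on a clique. Our starting point is the work of Pandit and Pemmaraju [23], who sought to remove the uniformity assumption. They obtained a 7-approximation in $O(\log N)$ rounds using only local broadcast, and asked for lower bounds.

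Later work, which allows point-to-point messages, made non-uniform costs look nearly free. Constant factors were obtained in $O(\log\log N)$ and then $O(\log\log\log N)$ expected rounds on the clique [6, 19], and in $(\log\log N)^{O(1)}$ expected rounds on the bipartite network [18]. The ruling sets behind the clique algorithms can now be found in constant rounds [8]. Briest et al. [7] reached the factor $1.861+\varepsilon$ with polynomially many rounds.

In the sequential setting, non-uniform costs are indeed free. Let $\alpha_*\approx1.463$ solve $\alpha_*=1+2e^{-\alpha_*}$. Guha and Khuller [16] showed that factors below $\alpha_*$ are intractable under a standard complexity assumption, and their instances are uniform. Building on [22], Hajiaghayi et al. [17] recently attained $\alpha_*$ for arbitrary opening costs. Computational hardness, however, says nothing about communication. This leads to our question: *does bandwidth impose an approximation threshold of its own, and is it the same for equal and unequal opening costs?*

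**Our results.** We prove the following in the local broadcast model. In (ii) and (iii), $\rho$ lies between a suitable power of $\log N$ and $N$.

(i) A $(1+\varepsilon)$-approximation can be computed in $O(\rho\,\varepsilon^{-4}\log N)$ rounds (Theorem 5).

(ii) For some absolute constant $\varepsilon_0>0$, a $(1+\varepsilon_0)$-approximation needs $\rho/\mathrm{polylog}\,N$ rounds (Theorem 9).

(iii) For every $\varepsilon>0$ there is a $\delta>0$ such that an $(\alpha_*-\varepsilon)$-approximation needs $\rho^\delta$ rounds (Theorem 17).

Result (iii) is our main theorem. It is tight in the factor: standard techniques and the rounding of [17] give $\alpha_*+\varepsilon$ in $O(\log N)$ rounds (Proposition 6). The algorithm in (i) uses exponential local computation, as one must expect from [16]. The lower bounds use no complexity assumption, and they hold even if every node hears every message. They do not cover point-to-point messages. We know of no earlier superconstant lower bound for approximating the metric problem on this network, and of no earlier polylogarithmic-round algorithm with a factor below $\alpha_*$, even for uniform costs.

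Our algorithm combines a pruning step of Grunau et al. [15] with client sampling in the style of sketches for maximum coverage [4, 20]. Codes and multi-party disjointness have been used for distributed inapproximability by Bachrach et al. [2] and Efron et al. [11]. McGregor and Vu [20] derive the $1-1/e$ barrier for streaming coverage from disjointness, but their bound is linear in the number of sets, and our network carries that many bits in one round. To go further we place probabilistically checkable proofs inside the instance, in a construction modeled on Feige's [12]. (Abboud et al. [1] connect such proofs to disjointness for a different purpose.) The new ingredients are a hierarchy in which cheaper facilities certify the private data of costlier ones, and a hybrid argument that cuts the network differently at each level of the hierarchy.

## 2. THE $(1+\varepsilon)$-APPROXIMATION ALGORITHM

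### 2.1 Background

Let $d$ be the shortest-path distance in the network weighted by the $c_{ij}$. By the triangle inequality, $d(i,j)=c_{ij}$. We write $d(v,S)=\min_{i\in S}d(v,i)$, with $d(v,\emptyset)=\infty$. We also write $f(S)=\sum_{i\in S}f_i$, $x^+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$. Assume $0<\varepsilon<1$.

If every node holds $w$ messages, then all nodes on the smaller side can learn all of them in $O(w)$ rounds. They hear the larger side directly, and the $h$-th node of the larger side repeats what the $h$-th node of the smaller side says. We call this *gathering*. The nodes of the smaller side can then all compute the same set $S\subseteq F$. If they are the clients and $|S|\le n$, they announce $S$ in one more round.

### 2.2 Overview of Algorithm

---
**Algorithm 1** Algorithm overview

1. **Initialization phase** ($O(\log N)$ rounds). Use a constant-factor solution to give each client a penalty, which it may pay instead of connecting.
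2. **Pruning phase** ($O(\log N)$ rounds). Open a cheap set $Z$, after which no facility can save more than $1/\varepsilon$ times its opening cost.
3. **Sampling phase** ($O(\rho\,\varepsilon^{-4}\log N)$ rounds). Sample clients, gather their useful edges, and find an optimal set $S$ for the sample. Open $S\cup Z$ and repair the solution so that no penalty is paid.
---

### 2.3 Initialization Phase

Run the algorithm of [23]. With probability at least $0.99$, it finds within $O(\log N)$ broadcast rounds a set $I_0$ and an assignment $\phi:C\to I_0$ of total cost $B\le7\cdot OPT$. Any constant would serve in place of 7. We may assume that every cluster $C_i=\phi^{-1}(i)$, $i\in I_0$, is nonempty. All nodes learn $B$ and $f_{\min}$ in $O(1)$ further rounds. Define
$$a_i=\frac{1}{|C_i|}\Big(f_i+\sum_{j\in C_i}c_{ij}\Big),\qquad P_j=c_{ij}+2a_i\quad(j\in C_i).$$
Then $\sum_jP_j\le3B$.

Given $S\subseteq F$, its *repair* $S^+$ is obtained by adding every $i\in I_0$ for which $\sum_{j\in C_i}d(j,S)>|C_i|a_i$. This takes $O(1)$ rounds. Penalties that allow a lossless repair are also used in [17].

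**LEMMA 1.** *For every $S\subseteq F$, $\ \mathrm{cost}(S^+)\le f(S)+\sum_j\min\{P_j,d(j,S)\}$.*

PROOF. Beyond $f(S)$, the cluster $C_i$ accounts for at most the smaller of $|C_i|a_i$ and $\sum_{j\in C_i}d(j,S)$. If $d(i,S)\le2a_i$, then $d(j,S)\le P_j$ throughout $C_i$, and the second quantity gives the bound. Otherwise $\min\{P_j,d(j,S)\}\ge2a_i-c_{ij}$ throughout $C_i$, and these numbers sum to at least $|C_i|a_i$. $\square$

### 2.4 The Pruning Phase

We grow a set $Z$, initially empty. The current penalty of client $j$ is $p_j=\min\{P_j,d(j,Z)\}$. Facility $i$ is *heavy* if
$$\sum_j(p_j-c_{ij})^+>f_i/\varepsilon .$$
In iteration $h=0,1,\dots,\lceil\log_2m\rceil$, the clients broadcast their penalties. Each heavy facility then joins $Z$ independently with probability $q_h=\min\{1,2^h/m\}$ and announces its decision. The schedule and the next lemma adapt the set cover analysis of [15].

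**LEMMA 2.** *At the end of the phase no facility is heavy, and $E[f(Z)]\le9\varepsilon B$.*

PROOF. Penalties only decrease, members of $Z$ are not heavy, and the last iteration has $q_h=1$. This proves the first claim.

Fix a client $j$ and a number $x\in[0,P_j)$. Let $H_h$ count the heavy facilities with $c_{ij}\le x<p_j$ at the start of iteration $h$, and let $J_h$ count those among them that join $Z$ in this iteration. A facility is heavy when it joins, so
$$f(Z)/\varepsilon\le\sum_j\int_0^{P_j}\sum_hJ_h\,dx .$$
If $J_h\ge1$, then all later values of $H$ are zero. Otherwise $H_{h+1}\le H_h$. Conditioned on the state at the start of iteration $h$, we therefore have
$$E[J_{h+1}]\le2q_hH_h(1-q_h)^{H_h}\le2\Pr[J_h=1].$$
The events $J_h=1$ are mutually exclusive and $E[J_0]\le1$. Hence $E[\sum_hJ_h]\le3$, and $E[f(Z)]\le3\varepsilon\sum_jP_j$. $\square$

From now on $p_j$ denotes the final penalty. Put
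$$\Phi(S)=f(S)+\sum_j\min\{p_j,d(j,S)\}.$$
An optimal set $S^*$ has $\Phi(S^*)\le OPT$, and Lemma 1 gives
$$\mathrm{cost}\big((S\cup Z)^+\big)\le f(Z)+\Phi(S).\tag{1}$$

### 2.5 The Sampling Phase

Call the edge $ij$ *useful* if $c_{ij}<(1-\varepsilon)p_j$. Let $d'_j(S)$ be the least cost of a useful edge from $j$ to $S$, or $p_j$ if there is none. The function $\Phi'(S)=f(S)+\sum_jd'_j(S)$ satisfies
$$\Phi(S)\le\Phi'(S)\le\Phi(S)+3\varepsilon B.\tag{2}$$

Let $L=\lceil70\,\varepsilon^{-2}\ln N\rceil$. Each client $j$ samples itself independently with probability $\pi_j=\min\{1,Lp_j/f_{\min}\}$ and announces the outcome. We gather the opening costs, the penalties of the sampled clients, and the useful edges of the sampled clients. Each such edge is reported by its *facility*. The smaller side then finds, by exhaustive search, a set $S$ with $f(S)\le B$ that minimizes
$$\widehat\Phi(S)=f(S)+\sum_{j\text{ sampled}}d'_j(S)/\pi_j .$$
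Since opening costs are positive, $|S|\le n$. The output is $(S\cup Z)^+$.

### 2.6 Analysis

The first lemma is the only place where the spread enters.

**LEMMA 3.** *With probability at least $0.99$, every facility has at most $2L\rho/\varepsilon^2$ edges to report.*

PROOF. A useful edge has $p_j<(p_j-c_{ij})/\varepsilon$. Since $i$ is not heavy, the penalties along its useful edges sum to at most $f_i/\varepsilon^2$. So it has at most $L\rho/\varepsilon^2$ edges to report in expectation. By a Chernoff bound it has more than twice this number with probability at most $e^{-L/3}$. Take a union bound over $i$. $\square$

**LEMMA 4.** *With probability at least $0.99$, $|\widehat\Phi(S)-\Phi'(S)|\le\varepsilon B$ for every $S$ with $f(S)\le B$.*

PROOF. Fix $S$. The estimate is unbiased, and clients with $\pi_j\in\{0,1\}$ contribute no error. The other clients contribute independent terms in $[0,f_{\min}/L]$ with total mean at most $3B$. By Bernstein's inequality, the error exceeds $\varepsilon B$ with probability at most
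$$2\exp\Big(-\frac{\varepsilon^2LB}{7f_{\min}}\Big)\le2N^{-10B/f_{\min}}.$$
There are at most $N^{B/f_{\min}}$ sets to consider, and $B\ge f_{\min}$. $\square$

**Theorem 5.** *With unrestricted local computation, metric facility location has a $(1+\varepsilon)$-approximation algorithm that runs in $O(\rho\,\varepsilon^{-4}\log N)$ rounds of local broadcast.*

PROOF. By Markov's inequality, $f(Z)\le90\varepsilon B$ with probability at least $0.9$. So with probability more than $2/3$, the initialization succeeds and this bound holds together with the conclusions of Lemmas 3 and 4. Gathering then finishes within the stated number of rounds, at which point we cut it off in any case. By (2) and Lemma 4,
$$\Phi(S)\le\widehat\Phi(S)+\varepsilon B\le\widehat\Phi(S^*)+\varepsilon B\le OPT+5\varepsilon B.$$
By (1), the output costs at most $OPT+95\varepsilon B$. Rescale $\varepsilon$. $\square$

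### 2.7 Arbitrary Opening Costs

For large $\rho$, the Sampling Phase can be replaced by solving the standard LP-relaxation. The method is familiar (compare [26]), and we include it to show that the factor in our main theorem is tight. We use two known results.

* A solution of cost at most $\alpha_*$ times the LP optimum can be found in deterministic polynomial time [17, Theorem 1.1].
* Suppose there are at most $N$ experts, with losses in an interval of length $G$. After $T$ iterations, the average loss of the Hedge algorithm exceeds that of the best expert by $O(G\sqrt{(\log N)/T})$ [13].

**PROPOSITION 6.** *For fixed $\varepsilon>0$ and every spread, an $(\alpha_*+\varepsilon)$-approximation can be computed in $O(\log N)$ rounds of local broadcast, with polynomial-time local computation.*

PROOF. Run the first two phases. For $y\in\mathbb R_{\ge0}^F$, a node $v$ and $u\in(0,1]$, let $d_v(y,u)$ be the least radius of a ball around $v$ with $y$-mass at least $u$, or $\infty$ if there is none. Extend $\Phi$ by
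$$\Phi(y)=\sum_if_iy_i+\sum_j\int_0^1\min\{p_j,d_j(y,u)\}\,du .$$
The $j$-th integral equals $\int_0^{p_j}(1-Y_j(x))^+dx$, where $Y_j(x)$ is the mass within distance $x$ of $j$. Hence
$$\Phi(y)=\max_{0\le\alpha_j\le p_j}\Big[\sum_j\alpha_j+\sum_iy_i\Big(f_i-\sum_j(\alpha_j-c_{ij})^+\Big)\Big],\tag{3}$$
and the maximum is attained at $\alpha_j=\min\{p_j,d_j(y,1)\}$. In particular, $\Phi$ is convex.

*Solving.* The experts are the zero vector and, for each $i$ with $f_i\le B$, the vector with the single nonzero entry $y_i=B/f_i$. Their convex hull contains the indicator vector of $S^*$. All clients maintain the same Hedge mixture $y$. In an iteration they broadcast the maximizing values $\alpha_j$. The loss of an expert is its value of the sum over $i$ in (3). It lies in $[-B/\varepsilon,B]$ because no facility is heavy. Each facility broadcasts the loss of its expert, rounded to a multiple of $\varepsilon B$. After $O(\varepsilon^{-4}\log N)$ iterations, the regret bound and convexity show that the average mixture $\bar y$ has $\Phi(\bar y)\le OPT+O(\varepsilon B)$.

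*Sparsifying.* Let $\theta=1/\lceil\varepsilon^{-2}\rceil$. Round each $\bar y_i$ up to a multiple of $\theta/m$, which adds at most $\theta B$ to $\Phi$. Then obtain $y'$ by rounding the coordinates independently and without bias to adjacent multiples of $\theta$. For this purpose each facility broadcasts a random number in $[m]$.

The opening cost of $y'$ has variance at most $2\theta B^2$. The mass $Y$ of a ball, with mean $\mu$, has variance at most $\theta\mu$. If $\mu\le2$, then $E|Y-\mu|\le2\varepsilon$. If $\mu>2$, then $\Pr[Y<1]\le2\varepsilon$ by Chebyshev's inequality. Thus $E[(\Phi(y')-\Phi(\bar y))^+]=O(\varepsilon B)$. With Lemma 2 and Markov's inequality, we get $f(Z)+\Phi(y')\le OPT+O(\varepsilon B)$ with probability at least $0.8$.

*Rounding.* Let $y''$ be $y'$ plus the indicator vector of $Z$. Each client reports its edge to $\phi(j)$ and its edges to the $1/\theta$ nearest facilities in the support of $y''$ (all of them, if there are fewer). Gather these edges and the opening costs. Give the unreported edges a cost exceeding every $c_{ij}$, and take shortest paths. The new metric dominates the old one, and it leaves $a_i$, $P_j$ and $d_j(y'',u)$ unchanged.

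In the new metric, add to each $i\in I_0$ a mass equal to the measure of $\{u:d_i(y'',u)>2a_i\}$, and assign that fraction of every client of $C_i$ to $i$. Assign the rest of each client to its nearest $y''$-mass. Since $d_j(y'',u)$ and $d_i(y'',u)$ differ by at most $c_{ij}$, the two cases in the proof of Lemma 1 apply for each $u$. So we have a feasible LP solution of cost at most $f(Z)+\Phi(y')$. The smaller side now applies [17] to the new instance and drops unused facilities. Rescale $\varepsilon$. $\square$

## 3. A NEARLY LINEAR LOWER BOUND

This section shows that the dependence on $\rho$ in Theorem 5 is essentially optimal. It also prepares the tools for Section 4.

### 3.1 Background

In *$r$-party disjointness*, players $1,\dots,r$ hold subsets $X_1,\dots,X_r$ of a universe of size $U$. They share random coins and write on a common blackboard. In a YES input the sets have a common element. In a NO input they are pairwise disjoint. We use three published facts.

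* **Disjointness** [3]. For fixed $r\ge2$, distinguishing YES from NO inputs with error at most $1/3$ takes $\Omega(U)$ bits.
* **Codes** [25]. There are binary codes of constant rate and constant relative distance that have encoding circuits of linear size.
* **Proofs of proximity** [5, 9]. For every $\xi>0$ there is a $\gamma>0$ with the following property. For every Boolean circuit of size $g$ there is a CNF formula on the inputs of the circuit and auxiliary variables, having $O(g\,\mathrm{polylog}\,g)$ clauses of at most three variables each. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\xi$ from every accepted input, then each of its extensions violates at least a $\gamma$ fraction of the clauses.

A *record of length $K$* is a pair $w=(z,x)$ with $z\in[2^K]$ and $x\subseteq[K]$. Records *meet* if they have the same $z$ and their sets have a common element. For $X\subseteq[M]\times[K]$ with $M\le2^K$, let $X(z)$ be the record $(z,\{e:(z,e)\in X\})$. In a YES input, $X_1(z),\dots,X_r(z)$ meet for some $z$. In a NO input, $X_p(z)$ and $X_{p'}(z')$ never meet when $p\ne p'$.

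**LEMMA 7.** *For every $r\ge2$ there is a $\gamma>0$ such that the following holds for all $K\ge2$. There are an encoding $\mathrm{Enc}$ of the records of length $K$ and a CNF formula $\Psi$ with $|\Psi|=O(K\,\mathrm{polylog}\,K)$ clauses of at most three variables each. The variables include $r$ disjoint blocks, and:*

*(a) If $w_1,\dots,w_r$ meet, then some satisfying assignment has $\mathrm{Enc}(w_p)$ in block $p$ for every $p$.*

*(b) If $w,w'$ do not meet and $p\ne p'$, then every assignment with $\mathrm{Enc}(w)$ in block $p$ and $\mathrm{Enc}(w')$ in block $p'$ violates at least $\gamma|\Psi|$ clauses.*

*(c) No clause contains more than one variable from the blocks.*

PROOF. Let $\mathrm{Enc}(w)$ be the $2K$ bits of $w$ followed by their codeword. A circuit of size $O(rK)$ checks that its $r$ input blocks encode records that meet. An input as in (b) differs from every accepted input in $\Omega(K)$ positions of block $p$ or block $p'$. A proof of proximity with $\xi=\Omega(1/r)$ therefore gives (a) and (b).

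For (c), replace each occurrence of a block variable by a fresh variable, and add two clauses saying that the two are equal. Each old clause becomes a group of at most seven clauses, one of which is violated whenever the old clause is. $\square$

Our hard instances are *covering instances*, as in [16]. We specify which facilities *cover* which clients, and set $c_{ij}=1$ if $i$ covers $j$ and $c_{ij}=3$ otherwise. The triangle inequality holds automatically, and every nonempty $S$ has
$$\mathrm{cost}(S)=n+f(S)+2\cdot\#\{\text{clients not covered by }S\}.\tag{4}$$

**LEMMA 8.** *Suppose that the nodes are divided among the players so that each player knows the inputs of its own nodes. Then the players can run an $R$-round algorithm, and learn the cost of its output, with $O((R+1)N\log N)$ bits.*

PROOF. They write every broadcast on the blackboard. At the end they write the open facilities with their opening costs, and then the connection cost of each client. $\square$

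### 3.2 The Construction

Let $X_1,X_2\subseteq[M]\times[K]$, and take $\Psi$ and $\gamma$ from Lemma 7 with $r=2$. There is one *slot* for each of the two blocks and one for each other variable occurring in $\Psi$. Let $\Delta_s$ be the number of clauses that contain a variable of slot $s$. By (a) and (b), both blocks occur in $\Psi$. Thus $1\le\Delta_s\le|\Psi|$ and $\sum_s\Delta_s\le3|\Psi|$.

The slot of a single variable has two facilities, one for each value. The slot of block $p$ has $M$ facilities, the $z$-th of which assigns $\mathrm{Enc}(X_p(z))$ to the block. Every facility in slot $s$ has opening cost $4\Delta_s$.

Slot $s$ has $4\Delta_s$ clients of its own, covered by exactly the facilities of that slot. There is also one client for each clause, covered by the facilities whose assignment makes one of its literals true.

**Theorem 9.** *There are constants $\varepsilon_0,c>0$ such that the following holds for all large $N$ and all $\rho$ with $\log^cN\le\rho\le N$. Every local broadcast $(1+\varepsilon_0)$-approximation algorithm for metric instances with at most $N$ nodes and spread at most $\rho$ needs at least $\rho/\log^cN$ rounds.*

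PROOF. An optimal solution opens exactly one facility per slot. Indeed, opening a facility in an empty slot costs $4\Delta_s$ and saves at least $8\Delta_s$, while closing a second one saves $4\Delta_s$ and loses at most $2\Delta_s$.

By (4), such a solution costs $A=n+4\sum_s\Delta_s\le25|\Psi|$, plus twice the number of clauses that its assignment violates. So $OPT=A$ for YES inputs and $OPT\ge(1+2\gamma/25)A$ for NO inputs. Put $\varepsilon_0=\gamma/25$.

Choose $M=\lfloor N/4\rfloor$ and $K=\lfloor\rho/\log^{c_1}N\rfloor$, where the constant $c_1$ makes $|\Psi|\le\rho/40$. Let $c=c_1+2$, so that $M\le2^K$. The spread is at most $|\Psi|$, and there are at most $2M+19|\Psi|\le N$ nodes.

Player $p$ takes the facilities of block $p$ and the clients of the clauses that contain a variable of block $p$. By (c), no client is taken twice. The inputs of all remaining nodes are fixed, so either player can take them. Lemma 8 and the disjointness bound give $(R+1)N\log N=\Omega(MK)$. Hence $R+1=\Omega(\rho/\log^{c-1}N)$, which implies the claim. $\square$

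## 4. THE $1.463$ LOWER BOUND

### 4.1 Motivation

In Section 3, costly facilities hold private data and cheap facilities spell out a proof about that data. The resulting gap is small. To reach $\alpha_*$ we need two extreme behaviors. In the YES case, some facilities should nearly partition the clients. In the NO case, every set of facilities should overlap about as much as independent random sets do. Theorem 5 shows that hard instances of this kind must use widely different opening costs.

We use many layers of facilities, each much cheaper than the one before. Every layer holds its own disjointness input, and it also answers questions about the proofs for all earlier layers. Facilities of different layers avoid overlap only by agreeing with each other. In the NO case we show that *three* layers rarely agree, because the later two would be proving a false statement about the first. Agreement between two layers turns out to be nearly worthless.

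A client sees the data of just one player in each layer, but which player it sees varies independently from layer to layer. We therefore switch the layers from NO to YES one at a time, dividing the nodes among the players differently each time.

### 4.2 Questions and Answers

Let $\Psi$ be as in Lemma 7, and consider the following experiment. Draw a variable by picking a uniform clause and then a uniform variable of it, and forget the clause. If the variable occurs in $g$ clauses, draw one of these by reducing a uniform number in $[|\Psi|]$ modulo $g$. Each incident variable–clause pair arises with probability at least $\frac{g}{3|\Psi|}\cdot\frac1{2g}=\frac1{6|\Psi|}$.

Fix an integer $\ell$. A *point* $v$ consists of $\ell$ independently drawn variables. A *question* $u$ for $v$ consists of one independently drawn clause for each of them. With $Q=(6|\Psi|)^\ell$, there are at most $Q$ questions, and all probabilities $\Pr[v]$ and $\Pr[u\mid v]$ are multiples of $1/Q$.

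An *answer* to $u$ gives a satisfying assignment to each of its $\ell$ clauses separately, so there are at most $7^\ell$ answers. An answer induces a *label* $\sigma\in\{0,1\}^\ell$ on $v$, consisting of the values it gives to the variables of $v$. A *strategy* specifies an answer to every question.

Given $v$, let $\sigma|_p$ be $\sigma$ with a zero in every coordinate whose variable lies outside block $p$. For a record $w$, let $w[v,p]\in\{0,1\}^\ell$ have zeros in those coordinates and the corresponding bits of $\mathrm{Enc}(w)$ in the others.

We use Raz's parallel repetition theorem [24]. If a two-prover game has value at most $1-\gamma'$ and answer sets of bounded size, then its $\ell$-fold repetition has value at most $\zeta^\ell$. Here $\zeta<1$ depends only on $\gamma'$ and the size bound.

**LEMMA 10.** *For every $r\ge2$ there is an $\ell$, independent of $K$, with the following property. Fix two strategies, and records $w_1,\dots,w_r$ no two of which meet. Draw a point $v$, two independent questions for $v$ (one for each strategy), and an independent uniform $p\in[r]$. The probability that both answers induce the same label $\sigma$ and that $\sigma|_p=w_p[v,p]$ is at most $2/r$.*

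PROOF. Let $\mathcal E_p$ be this event for a fixed $p$. For $p\ne p'$, consider the following game, based on one run of the experiment. One prover receives the clause and returns a satisfying assignment to it. The other receives the variable and returns a bit. They win if they agree on the variable and, when the variable is in block $p$ or $p'$, the bit matches $\mathrm{Enc}(w_p)$ or $\mathrm{Enc}(w_{p'})$ respectively.

We may assume that the second prover always meets the last condition. By Lemma 7(b), its assignment then violates at least $\gamma|\Psi|$ clauses, and each of these contains a variable on which the provers disagree. So the game has value at most $1-\gamma/6$. Choose $\ell$ so that the repeated game has value at most $r^{-2}$.

Our two strategies yield provers for the repeated game, since the second prover can privately draw a question for $v$ and return the induced label. These provers win on $\mathcal E_p\cap\mathcal E_{p'}$, so this event has probability at most $r^{-2}$. By inclusion–exclusion,
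$$\sum_p\Pr[\mathcal E_p]\le1+\binom r2r^{-2}\le2.\qquad\square$$

### 4.3 The Construction

Fix an integer $s\ge2$, which controls the accuracy, and set
$$t=s^2,\qquad k=t+s,\qquad\Lambda=5ks,\qquad r=2st^3\Lambda^3,\qquad\beta=\alpha_*-1.$$
Take $\ell$ from Lemma 10. Hidden constants in this section may depend on $s$. The size of the instance is governed by two further integers, $K\ge2$ and $D\ge s$.

There are $t$ *layers*. Layer $b$ uses records of length $K_b$ and the corresponding formula $\Psi_b$ of Lemma 7, where
$$K_b=K\,Q_1\cdots Q_{b-1},\qquad Q_b=(6|\Psi_b|)^\ell .$$
Since $t$ is constant, all these numbers are $K^{O(1)}$.

**Tests.** A random *test* contains, independently for each layer $a$:

* a uniform *type* $p_a\in[r]$;
* a point $v_a$ of $\Psi_a$;
* for each later layer $b>a$, a question $u_{ab}$ for $v_a$.

The type is independent of everything else, and the questions are independent given $v_a$. This distribution is uniform on a multiset of $\prod_arQ_a^{t-a+1}$ tests, and we treat the members of the multiset as distinct.

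**Words.** A *word of layer $b$* is a sequence $(\sigma_1,\dots,\sigma_{b-1};\tau)$ of $b$ strings in $\{0,1\}^\ell$. Each test arranges the words in a forest whose roots are the words of layer 1. For $a<b$, the ancestor in layer $a$ of the word above is
$$(\sigma_1,\dots,\sigma_{a-1};\ \sigma_a|_{p_a}),\tag{5}$$
where the restriction refers to the point $v_a$.

A *marking* gives each word of layer $b$ a number in $[k-b+1]$, and the word is *marked* if this number is 1. The number of markings is a constant. In a uniform marking, the words are marked independently, those of layer $b$ with probability $q_b=1/(k-b+1)$. A word is *selected* if it is marked and none of its proper ancestors is. Every word of layer $b$ is selected with probability
$$q_b\prod_{a<b}(1-q_a)=1/k.\tag{6}$$

**Clients.** There are $D$ clients for each pair consisting of a test and a marking. Thus $n=Dn_0$, where $n_0=K^{O(1)}$ is the number of such pairs.

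**Private data.** Let $M_b=n/(Q_1\cdots Q_{b-1})$, which is an integer. Layer $b$ has a disjointness input $X_{b,1},\dots,X_{b,r}\subseteq[M_b]\times[K_b]$. Its universe has size $nK$ for every $b$. Our choice of parameters will ensure $n\le2^K$, so that the records $X_{b,p}(z)$ are defined.

**Facilities.** A *slot of layer $b$* is a tuple $(p;u_1,\dots,u_{b-1})$, where $p\in[r]$ and $u_a$ is a question of $\Psi_a$ having positive probability. The slot contains one facility for each choice of an index $z\in[M_b]$ and of answers to $u_1,\dots,u_{b-1}$.

A test *activates* one slot in each layer $b$, namely $(p_b;u_{1b},\dots,u_{b-1,b})$, together with all its facilities. The *word* of an active facility is
$$\big(\sigma_1,\dots,\sigma_{b-1};\ X_{b,p_b}(z)[v_b,p_b]\big),$$
where $\sigma_a$ is the label that its $a$-th answer induces on $v_a$.

A facility *covers* a client if it is active in the client's test and its word is selected by the client's marking. Let $n_i$ be the number of clients covered by facility $i$. The opening cost of $i$ is $f_i=\lceil\beta n_i\rceil$.

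### 4.4 Analysis

We first record the size of the instance and what each node knows.

**LEMMA 11.** *The instance has $m=O(n)$ and spread at most $3n_0$. For each layer $b$, the nodes can be divided into $r$ parts so that the inputs of the nodes in part $p$ depend only on $X_{b,p}$ and on the sets of the other layers.*

PROOF. Layer $b$ has at most $rM_b\prod_{a<b}(7^\ell Q_a)=O(n)$ facilities. By (6),
$$n_i=n\cdot\Pr[i\text{ is active}]/k.\tag{7}$$
So the opening costs do not depend on the private data. Also $D\le n_i\le Dn_0$, so the spread is at most $n_0/\beta\le3n_0$.

Put into part $p$ the facilities of layer $b$ whose slot begins with $p$, and the clients whose test has $p_b=p$. Such a client is at distance 3 from every other facility of layer $b$, whatever the sets are. The facilities of the other layers do not depend on the sets of layer $b$ and can be placed anywhere. $\square$

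For $S\subseteq F$, define its *weight* as $W(S)=\frac1n\sum_{i\in S}n_i$. By (7), a random test activates $kW(S)$ members of $S$ in expectation. Since $n_i\ge s$,
$$\beta nW(S)\le f(S)\le(\beta+1/s)\,nW(S).\tag{8}$$

**LEMMA 12.** *If every layer has a YES input, then $OPT\le(\alpha_*+3/s)n$.*

PROOF. For each layer $a$, choose $z_a$ such that $X_{a,1}(z_a),\dots,X_{a,r}(z_a)$ meet, and let $\psi_a$ be the satisfying assignment given by Lemma 7(a). In every slot of layer $b$, open the facility that has index $z_b$ and answers each question $u_a$ according to $\psi_a$.

Consider a test, and let $\sigma_a$ list the values of $\psi_a$ on $v_a$. The open active facility of layer $b$ has the word $(\sigma_1,\dots,\sigma_{b-1};\sigma_b|_{p_b})$. By (5), these $t$ words lie on one root-to-leaf path, so no two of them are ever selected together. The solution therefore has weight $t/k\le1$ and leaves uncovered a fraction $1-t/k\le1/s$ of the clients. Apply (4) and (8). $\square$

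The NO case takes three lemmas. Given $S\subseteq F$, call a test *bad* if it activates three members of $S$ from different layers whose words lie on one root-to-leaf path.

**LEMMA 13.** *If every layer has a NO input and $W(S)\le5$, then a random test is bad with probability at most $2/s$.*

PROOF. By Markov's inequality, more than $\Lambda$ members of $S$ are active with probability at most $5k/\Lambda=1/s$. In every slot, fix a list of $\Lambda$ of its facilities, with repetitions allowed. If the slot contains at most $\Lambda$ members of $S$, let the list include all of them.

Fix layers $a<b<b'$ and a list position for each of the three. There are at most $t^3\Lambda^3$ such choices. In every test, the choice singles out three active facilities. It suffices to show that their words lie on one path with probability at most $2/r$, since $t^3\Lambda^3\cdot2/r=1/s$.

Condition on the types, points and questions generated for all layers other than $a$. What remains random is $p_a$, $v_a$ and the questions for $v_a$.

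The active slot of layer $a$ now depends only on $p_a$. When $p_a=p$, the facility singled out in it has a record of the form $w_p=X_{a,p}(z_p)$. Since layer $a$ has a NO input, no two of $w_1,\dots,w_r$ meet.

The active slot of layer $b$ depends only on $u_{ab}$. So the $a$-th answer of the facility singled out in it defines a strategy for $\Psi_a$. In the same way, layer $b'$ defines a strategy applied to $u_{ab'}$.

If the three words lie on one path, then by (5) both strategies induce the same label $\sigma_a$ on $v_a$, and $\sigma_a|_{p_a}=w_{p_a}[v_a,p_a]$. By Lemma 10 this has probability at most $2/r$. $\square$

The next lemma shows that on a test which is not bad, the open facilities do hardly better than independent random sets. Let $\kappa=1+1/s$.

**LEMMA 14.** *Fix a test and a set $\mathcal S$ of words, no three of which lie on one root-to-leaf path. A uniform marking selects no word of $\mathcal S$ with probability at least $\exp(-\kappa^2|\mathcal S|/k)$.*

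PROOF. For a word $x$ of layer $b$, let $\nu(x)$ be the number of words of $\mathcal S$ in the subtree rooted at $x$. Let $h(x)$ be the largest number of them on one downward path from $x$. Let $\Pi(x)$ be the probability that none of them is selected, given that the proper ancestors of $x$ are unmarked. We show by induction from the leaves that
$$\Pi(x)\ge\exp\big(-\kappa^{h(x)}q_b\,\nu(x)\big).\tag{9}$$

Put $q_{t+1}=1/s$. For every $b\le t$ we have $(1-q_b)q_{b+1}=q_b$, and also $1/(1-q_b)\le\kappa$ because $k-b\ge s$. Let $Y$ be the product of $\Pi$ over the children of $x$, with $Y=1$ at a leaf.

If $x\notin\mathcal S$, the weighted AM–GM inequality gives
$$\Pi(x)=q_b+(1-q_b)Y\ge Y^{1-q_b}\ge\exp\big(-\kappa^{h(x)}(1-q_b)q_{b+1}\,\nu(x)\big),$$
which is (9).

If $x\in\mathcal S$, then $h(x)\ge1$ and every child has $h\le h(x)-1$. Using $1-q\ge e^{-q/(1-q)}$, we get
$$\Pi(x)=(1-q_b)Y\ge\exp\big(-\kappa q_b-\kappa^{h(x)-1}q_{b+1}(\nu(x)-1)\big).$$
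This implies (9), since $q_{b+1}\le\kappa q_b$.

Finally, multiply (9) over the roots, for which $q_1=1/k$ and $h\le2$. $\square$

**LEMMA 15.** *If every layer has a NO input, then $OPT\ge(\alpha_*^2-8/s)n$.*

PROOF. Let $S$ be nonempty and let $W=W(S)$. If $W>5$, then $\mathrm{cost}(S)\ge(1+5\beta)n>\alpha_*^2n$.

Otherwise, let $J$ be the number of members of $S$ activated by a random test, so that $E[J]=kW$. By Lemmas 13 and 14 and Jensen's inequality, the uncovered fraction of the clients is at least
$$E\big[e^{-\kappa^2J/k}\big]-\frac2s\ \ge\ e^{-\kappa^2W}-\frac2s\ \ge\ e^{-W}-\frac4s .$$
The last step uses $e^{-W}-e^{-\kappa^2W}\le(\kappa^2-1)We^{-W}\le2/s$. By (4) and (8),
$$\mathrm{cost}(S)/n\ge1+\beta W+2e^{-W}-8/s.$$
Since $2e^{-\alpha_*}=\beta$, the tangent at $\alpha_*$ gives $2e^{-W}\ge\beta(1+\alpha_*-W)$. Hence
$$1+\beta W+2e^{-W}\ge1+\beta+\beta\alpha_*=\alpha_*^2.\qquad\square$$

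### 4.5 Putting the Layers Together

To switch one layer at a time, we need input distributions that short protocols can hardly tell apart. They come from a standard minimax argument.

**LEMMA 16.** *For fixed $r\ge2$ and $\eta>0$ there is a $c_0>0$ such that the following holds for all large $U$. There are distributions $\mu_Y$ on YES inputs and $\mu_N$ on NO inputs, over a universe of size $U$, such that every public-coin protocol with at most $c_0U$ bits has*
$$\Pr_{\mu_Y}[\text{accept}]-\Pr_{\mu_N}[\text{accept}]\le\eta.$$

PROOF. Consider the finite zero-sum game in which one side picks a deterministic protocol with at most $c_0U$ bits, and the other picks a YES input and a NO input. The payoff is the output bit on the former minus the output bit on the latter.

Suppose that the value exceeds $\eta$. Then some public-coin protocol has a gap of $\eta$ between its least acceptance probability on YES inputs and its greatest on NO inputs. Repeating it $O(\eta^{-2})$ times solves disjointness, which is impossible if $c_0$ is small enough. So the value is at most $\eta$. Take for $\mu_Y$ and $\mu_N$ the marginals of an optimal mixed strategy of the second side. $\square$

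**Theorem 17.** *For every $\varepsilon>0$ there are constants $\delta,c>0$ such that the following holds for all large $N$ and all $\rho$ with $\log^cN\le\rho\le N$. Every local broadcast $(\alpha_*-\varepsilon)$-approximation algorithm for metric instances with at most $N$ nodes and spread at most $\rho$ needs at least $\rho^\delta$ rounds. This holds with unrestricted local computation, and with all connection costs in $\{1,3\}$.*

PROOF. Choose $s$ so that
$$(\alpha_*-\varepsilon)(\alpha_*+3/s)<\alpha_*^2-8/s.$$
Let $c_1,c_2$ be constants with $n_0\le K^{c_1}$ and $m+n\le c_2n$. Set
$$c=6c_1,\qquad K=\lfloor\rho^{1/(2c_1)}\rfloor,\qquad D=\lfloor N/(c_2n_0)\rfloor.$$
Then $n_0\le\sqrt\rho$ and $K\ge\lfloor\log^3N\rfloor$. For large $N$ it follows that $D\ge s$, that $n=\Theta(N)$, and that $n\le2^K$. The instance has at most $N$ nodes, and its spread is at most $3\sqrt\rho\le\rho$.

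Consider an $R$-round algorithm, and say that it *accepts* if its output costs less than $(\alpha_*^2-8/s)n$. Apply Lemma 16 with $U=nK$ and $\eta=1/(2t)$. For $0\le b\le t$, let $A_b$ be the acceptance probability when the layers receive independent inputs, the first $b$ from $\mu_Y$ and the others from $\mu_N$. Lemma 15 gives $A_0=0$, and Lemma 12 gives $A_t\ge2/3$. So $A_b-A_{b-1}>\eta$ for some $b$.

The players now use the following protocol. They place their own input in layer $b$. With public coins they draw the earlier layers from $\mu_Y$ and the later layers from $\mu_N$. They divide the nodes as in Lemma 11 for layer $b$, and run the algorithm as in Lemma 8.

This protocol accepts with probability $A_b$ under $\mu_Y$ and with probability $A_{b-1}$ under $\mu_N$. By Lemma 16, $(R+1)N\log N=\Omega(nK)$. Hence
$$R+1=\Omega(K/\log N)=\Omega(K^{2/3}),$$
and the theorem follows with $\delta=1/(4c_1)$. $\square$

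Combining the case $\rho=N$ with Theorem 5 and Proposition 6 answers our question.

**COROLLARY 18.** *Consider randomized local broadcast algorithms for metric facility location that use polylogarithmically many rounds and unrestricted local computation. The infimum of their approximation factors is $1$ for uniform opening costs and $\alpha_*$ for general opening costs.*

## 5. CONCLUSIONS

Under local broadcast, the spread of the opening costs determines how hard it is to beat the Guha–Khuller constant. For every fixed factor strictly between $1$ and $\alpha_*$, the round complexity is $\rho^{\Theta(1)}$ when $\rho$ lies between a suitable power of $\log N$ and $N$. For fixed factors close enough to $1$, it is $\rho$ up to polylogarithmic factors.

The exponent $\delta$ in Theorem 17 shrinks rapidly with $\varepsilon$, because each layer is polynomially larger than the last. We do not know whether $\rho^{1-o(1)}$ rounds are needed for every factor below $\alpha_*$. We also do not know whether the logarithm in Theorem 5 is necessary for uniform costs.

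Finally, Lemma 8 relies on broadcast. With point-to-point messages, strong lower bounds on the clique are known to imply new circuit lower bounds [10]. It remains open whether such messages allow a $(1+\varepsilon)$-approximation in polylogarithmically many rounds for arbitrary opening costs.

## 6. REFERENCES

[1] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[2] N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, and A. Paz. Hardness of distributed optimization. In *PODC*, 2019.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[4] M. Bateni, H. Esfandiari, and V. Mirrokni. Almost optimal streaming algorithms for coverage problems. In *SPAA*, 2017.

[5] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

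[6] A. Berns, J. Hegeman, and S. V. Pemmaraju. Super-fast distributed algorithms for metric facility location. In *ICALP*, 2012. arXiv:1308.2473.

[7] P. Briest, B. Degener, B. Kempkes, P. Kling, and P. Pietrzyk. A distributed approximation algorithm for the metric uncapacitated facility location problem in the Congest model. arXiv:1105.1248, 2011.

[8] M. Cambus, F. Kuhn, S. Pai, and J. Uitto. Time and space optimal massively parallel algorithm for the 2-ruling set problem. In *DISC*, 2023.

[9] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[10] A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. In *PODC*, 2014.

[11] Y. Efron, O. Grossman, and S. Khoury. Beyond Alice and Bob: improved inapproximability for maximum independent set in CONGEST. In *PODC*, 2020.

[12] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.

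[13] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1), 1997.

[14] J. Gehweiler, C. Lammersen, and C. Sohler. A distributed $O(1)$-approximation algorithm for the uniform facility location problem. In *SPAA*, 2006.

[15] C. Grunau, S. Mitrović, R. Rubinfeld, and A. Vakilian. Improved local computation algorithm for set cover via sparsification. In *SODA*, 2020.

[16] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 31(1), 1999.

[17] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[18] J. Hegeman and S. V. Pemmaraju. A super-fast distributed algorithm for bipartite metric facility location. In *DISC*, 2013.

[19] J. Hegeman, S. V. Pemmaraju, and V. Sardeshmukh. Near-constant-time distributed algorithms on a congested clique. In *DISC*, 2014.

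[20] A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. In *ICDT*, 2017.

[21] T. Moscibroda and R. Wattenhofer. Facility location: distributed approximation. In *PODC*, 2005.

[22] OpenAI. The approximation threshold for metric $k$-median. Preprint, 2026.

[23] S. Pandit and S. Pemmaraju. Return of the primal-dual: distributed metric facility location. In *PODC*, 2009.

[24] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[25] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 42(6), 1996.

[26] N. E. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015, 2014.
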